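# Certified Training Is Statistical Query Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reachability analysis of a training run can be turned into a sound generalization bound. When that bound is vacuous, it is unclear whether a better verifier or a better training algorithm would repair it. We determine which learning problems admit such a bound. Consider verifiers that describe a substituted example by the clipping range of its gradient, as Abstract Gradient Training does. Under coordinatewise or Euclidean clipping, a concept class can be learned in polynomial time with a small certified bound if and only if it can be learned from statistical queries. Necessity holds however precisely the rest of training is analyzed. Sufficiency needs only interval arithmetic and yields a certified set containing a single hypothesis. Behind this equivalence is a law for every clipping norm. Let $\rho_r$ be the largest expected norm of a randomly signed sum of $r$ clipped gradients. Any learner's stability under $r$ substitutions can be made certifiable at radius $\Omega(\rho_r)$. For a problem of VC dimension two, the true radius is $\Theta(n)$, while the best radius certifiable in $T$ steps is $\Theta(\rho_n+\sqrt{n\log T})$. The obstruction therefore lies in the clipping norm, and $\ell_q$ clipping with any $q<2$ makes every PAC learnable class certifiable.

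## 1 Introduction

Stability arguments bound the generalization gap by the sensitivity of a learner to its training data. Their classical forms need convexity or smoothness constants that are seldom available. Elmecker-Plakolm and Wicker (2026) replace these constants by a computation. Using Abstract Gradient Training (AGT), they enclose every model that could result from $k$ substitutions in the observed sample. They then convert enclosures at radii of order $\sqrt n$ into a generalization bound. The bound is always sound, but it can be vacuous, and they point to two remedies: more precise abstract domains, and training algorithms designed with the verifier in mind.

In this work, we ask how far these remedies can go. We allow any architecture, any optimizer, and unlimited effort by the verifier. We retain one feature of AGT: the gradient of a substituted example is treated as an arbitrary element of the clipping set. This is what spares the verifier a search over all possible examples.

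The answer is the statistical query (SQ) model of Kearns (1998). Under coordinatewise or Euclidean clipping, a class can be learned with a small certified generalization bound exactly when it is SQ learnable (Theorem 4). Halfspaces and decision lists therefore have certificates, and parities do not. Moreover, whenever any such verifier succeeds on a class, interval arithmetic succeeds on a suitable training algorithm for it. Up to polynomial factors, the growth of intervals with depth and training time is avoidable, and the SQ barrier is not.

The barrier arises because, above a critical radius, the uncertainty that the verifier introduces absorbs the sampling noise in the gradients. The certified set then contains a model that never saw an individual example. Below that radius, a training algorithm can encode its sample so that the verifier's uncertainty damages only a few examples. We identify the critical radius for every clipping norm (Theorems 1 and 2). For the usual norms it is $\sqrt n$ up to logarithms, which is the radius that the generalization bound needs. Theorem 3 settles this boundary case, and Proposition 3 extends the barrier to convex verifiers that do not use clipping.

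## 2 Related Works

**Algorithmic Stability Bounds.** Uniform stability is due to Bousquet and Elisseeff (2002), and Hardt et al. (2016) established it for gradient methods. Its optimal tail bound is now known (Nguyen-Cung and Nguyen, 2026; Dewasurendra, 2026). These tail bounds assume stability. Kim and Barber (2023) show limits on testing stability by black-box retraining. We study verifiers that have full access to the algorithm.

**Formal Methods and Abstract Gradient Training.** AGT propagates parameter bounds through training by intervals, linear relaxations, or optimization (Wicker et al., 2025; Sosnin et al., 2025). Sosnin et al. (2026) give an exact mixed-integer encoding. For fixed networks, both relaxation barriers (Salman et al., 2019) and universality of intervals (Baader et al., 2020) are known. We know of no earlier characterization of the learning problems that certified training can solve. Ngo and Kim (2026) study proof systems for executions of SQ algorithms, which is a different notion of certificate.

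**Statistical Queries and Gradient Descent.** The closest earlier work is by Abbe et al. (2021). They show that SGD with fresh batches of size $b$ and coordinatewise precision $\gamma$ simulates PAC learning if $\gamma<1/(8b)$. They also show that it is simulated by SQ learning if $b\gamma^2$ exceeds a logarithmic factor. Proposition 1 is a relative of the latter result, with the verifier's uncertainty in place of rounding error. Feldman et al. (2017) study SQ gradient estimation in general norms. The hard class in Theorem 2 and its SQ hardness come from Feldman (2017).

**Tools.** Our constructions adapt reconstruction attacks (Dinur and Nissim, 2003), including the Hadamard attack of Dwork and Yekhanin (2008). We also use partition aggregation (Nissim et al., 2007; Levine and Feizi, 2021), the random rounding of replicable statistical queries (Impagliazzo et al., 2022), and the dilution of a distribution by a point mass (Ehrenfeucht et al., 1989).

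## 3 Preliminaries

Let $\mathcal Z=\{0,1\}^d\times\{0,1\}$ and $S=(z_1,\dots,z_n)\sim\mathcal D^n$. A hypothesis is a map $h:\{0,1\}^d\to[0,1]$, with loss $\ell(h,(x,y))=|h(x)-y|$ and risk $R(h)=\mathbb E_{\mathcal D}\,\ell(h,z)$. Algorithmic randomness is a seed drawn independently of $S$. Logarithms are natural, and "polynomial" means polynomial in $d$ and $1/\varepsilon$ unless stated otherwise.

A concept class $\mathcal C$ is *PAC learnable* if a polynomial-time algorithm has expected risk at most $\varepsilon$ on every distribution labeled by a member of $\mathcal C$. We call these distributions realizable. The class is *SQ learnable* if the algorithm needs no sample, and instead asks for expectations of polynomial-time functions $\phi:\mathcal Z\to[-1,1]$. Each answer may be wrong by an inverse-polynomial tolerance.

A *clipping body* $K\subset\mathbb R^p$ is the unit ball of a norm $\|\cdot\|$. We use coordinates in which
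$$\|v\|_\infty\le\|v\|\le\|v\|_1. \tag{1}$$
The $\ell_q$ norms satisfy (1), and every norm does in an Auerbach basis.

**Definition 1 (Training Program).** A program with $T$ steps consists of batches $B_t\subseteq[n]$, per-example gradients $g_t(u_{<t},z)\in K$, and an output map $h$. All of these may depend on the seed. It computes
$$u_t=\sum_{i\in B_t}g_t(u_{<t},z_i),\qquad \mathcal A_S=h(u_1,\dots,u_T).$$
It runs in polynomial time if $n,p,T$ are polynomial and a uniform polynomial-time algorithm produces the batches and evaluates the gradients and the output hypothesis.

Clipped SGD, momentum and Adam have this form for every architecture, because their iterates are functions of past batch gradients. Conversely, every program is blockwise gradient descent from zero, in which step $t$ trains the block $\theta_t$ on the loss $-\langle\theta_t,g_t(\theta_{<t},z)\rangle$.

### 3.1 Generalization Bounds from Reachability

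Let $\mathcal R_k(S)$ be the set of outputs on datasets that differ from $S$ in at most $k$ examples. A verifier supplies a domain $\mathcal V_k(S)\supseteq\mathcal R_k(S)$, possibly implicitly, together with bounds
$$0\le\underline\ell_k(z)\le\ell(h,z)\le\overline\ell_k(z)\le1\qquad\text{for all }h\in\mathcal V_k(S).$$
The *certified risk* is $\overline R_k(S)=\mathbb E_z\,\overline\ell_k(z)$. Write $U_k(S)=\mathbb E_z[\overline\ell_{k+1}(z)-\underline\ell_{k+1}(z)]$. Elmecker-Plakolm and Wicker (2026, Theorems 1 and 2) show that, for fixed $\beta>0$, the expected generalization gap is at most
$$\Gamma(S)=\max_{0\le k\le n}U_k(S)\exp\Big(-\beta k+\beta\sqrt{\tfrac n2\log\tfrac1\delta}+\tfrac{n\beta^2}{8}\Big) \tag{2}$$
with probability at least $1-\delta$. Their uniform and validation-set variants replace $U_k$ by upper bounds on it.

## 4 The Power of Certified Training

We first isolate the approximation that our results concern. All proofs are in Appendix A.

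**Definition 2 (Clipping Verifier).** Let $H_t$ be the last $\min\{k,|B_t|\}$ indices of $B_t$, and let $m_t=|B_t\setminus H_t|$. A sequence $(u_t)$ is a *$k$-relaxed run* if
$$u_t\in\sum_{i\in B_t\setminus H_t}g_t(u_{<t},z_i)+|H_t|\,K\qquad\text{for all }t.$$
Let $\mathcal W_k(S)$ be the set of outputs of such runs. A verifier is a *clipping verifier* if $\mathcal V_k(S)\supseteq\mathcal W_k(S)$ for all $k$.

For substitutions, AGT bounds each gradient coordinate from above by the sum of the $|B_t|-k$ largest per-example bounds plus $k$ times the clipping value. It bounds it from below symmetrically. Hence AGT is a clipping verifier with $K=[-1,1]^p$. It remains one if intervals are replaced by polyhedra, branch and bound over parameters, or exact set propagation. For full-batch training, it remains one even if the substituted indices are enumerated.

Our positive results certify a larger set. Let $\mathcal W_k^+(S)$ be the set of outputs of all sequences satisfying
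$$\Big\|u_t-\sum_{i\in B_t}g_t(u_{<t},z_i)\Big\|\le2k\qquad\text{for all }t.$$
This set contains both $\mathcal R_k(S)$ and $\mathcal W_k(S)$, so it is the domain of a clipping verifier.

**Definition 3 (Rademacher Profile).** For independent uniform signs $\sigma_i$, let
$$\rho_m(K)=\max_{v_1,\dots,v_m\in K}\mathbb E\Big\|\sum_{i=1}^m\sigma_iv_i\Big\|.$$

The profile is nondecreasing and subadditive, with $1\le\rho_m\le m$ for $m\ge1$. For the $\ell_q$ ball, the standard type and maximal inequalities (Ledoux and Talagrand, 1991) give
$$\rho_m\le C_q\,m^{a}\sqrt{\log 2p},\qquad a=a(q):=\max\{1/q,\,1/2\}. \tag{3}$$
Ellipsoids have $\rho_m\le\sqrt m$. A zonotope with $N$ generators is a linear image of $[-1,1]^N$, so it has $\rho_m\le\sqrt{2m\log 2N}$.

### 4.1 Certified Domains Contain the Infinite-Data Model

**Proposition 1 (Population Enclosure).** Fix the seed, and let $b$ be the largest batch size. Fix a sequence $(u_t)$, independent of $S$, with $\|u_t-m_t\mathbb E_z g_t(u_{<t},z)\|\le\tau m_t$ for all $t$. If
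$$k\ge\tau b+2\rho_b(K)+\sqrt{2b\log(T/\delta)},$$
then $(u_t)$ is a $k$-relaxed run with probability at least $1-\delta$.

Taking $\tau=0$ gives existing certificates a further use. Let $h_\infty$ be the model trained on population gradients, scaled at step $t$ by $m_t/|B_t|$. One run of the verifier then bounds $|\ell(\mathcal A_S,z)-\ell(h_\infty,z)|$ by $\overline\ell_k(z)-\underline\ell_k(z)$, simultaneously for all $z$. It therefore bounds what the same training schedule could gain from unlimited data. No smoothness is needed, and batches may be reused.

### 4.2 The Rademacher Profile Determines the Certifiable Radius

Below the radius in Proposition 1, any stable learner can be implemented so that its stability survives the relaxation. We write $\mathcal R_r^{\mathcal B}(S)$ for the exact reachable set of a learner $\mathcal B$.

**Theorem 1 (From True Radius to Certified Radius).** There is an absolute constant $c>0$ with the following property. Let $\mathcal B$ be any order-invariant learner on $n$ examples, and let $K$ be any clipping body. There is a full-batch program with at most $T_0=\mathrm{poly}(n,d)$ steps such that, for every $S$, with probability at least $1-1/n$ over its seed, it outputs $\mathcal B_S$ and satisfies, for all $r\le n$,
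$$\mathcal R_k(S)\subseteq\mathcal R^{\mathcal B}_r(S)\ \text{ if }k\le cr,\qquad\quad \mathcal W_k^+(S)\subseteq\mathcal R^{\mathcal B}_r(S)\ \text{ if }k\le c\,\rho_r(K).$$

To see that the loss from $r$ to $\rho_r$ is necessary, let $d$ be even and identify $\{0,1\}^d$ with $\mathbb F^2$, where $\mathbb F$ is the field of size $2^{d/2}$. The concepts are the indicators $\mathbf 1_\lambda$ of nonvertical lines, a class of VC dimension two. Under $\mathcal D_\lambda$, the label is a fair coin, and $x$ is uniform on $\lambda$ if $y=1$ and uniform off $\lambda$ if $y=0$.

**Theorem 2 (The Optimal Certifiable Radius).** Let $n\ge1000$, $\max\{10,T_0^2\}\le T\le2^n$, and $npT\le2^{d/4}/10$. For any clipping body $K\subset\mathbb R^p$, put
$$k^\star=\rho_n(K)+\sqrt{n\log T}.$$

1. There is a program with at most $T$ steps such that, for every $\lambda$, with probability at least $0.98$, $\mathcal R_k(S)=\{\mathbf 1_\lambda\}$ for $k\le c'n$ and $\mathcal W^+_k(S)=\{\mathbf 1_\lambda\}$ for $k\le c'k^\star$. Here $c'>0$ is absolute.
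2. For every program with at most $T$ steps, every clipping verifier, and every $k\ge3k^\star$, some $\lambda$ has $\mathbb E\,\overline R_k(S)\ge0.3$.

For coordinatewise clipping, $k^\star=O(\sqrt{n\log(pT)})$. Thus a learner can be exactly constant under $\Omega(n)$ substitutions, while no polynomial-size program for the same problem can be certified much beyond $\sqrt n$.

### 4.3 Generalization Certificates Are Equivalent to Statistical Queries

Intervals widen during training because uncertain parameters produce uncertain gradients. Rounding each batch gradient to a randomly shifted grid breaks this feedback, since an interval inside one grid cell is mapped to a point.

> **Algorithm 1: Rounded training with an interval certificate**
>
> **Input:** $S$, a radius $k$, and an SQ algorithm with $Q$ queries of tolerance $\tau$.
>
> For $t=1,\dots,Q$:
> 1. Obtain the next query $\phi_t$ and compute $u_t=\sum_{i=1}^n\phi_t(z_i)$.
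> 2. Read from the seed an independent uniform $\omega_t\in\{0,\tau/n,\dots,(n-1)\tau/n\}$.
> 3. Answer with the point of $\omega_t+\tau\mathbb Z$ nearest to $u_t/n$.
> 4. Check that $(u_t-2k)/n$ and $(u_t+2k)/n$ round to this same point.
>
> **Result:** the SQ algorithm's hypothesis $h$. If all checks pass, certify the domain $\{h\}$. Otherwise return the trivial loss bounds $[0,1]$.

**Proposition 2 (Correctness of Algorithm 1).** The domain returned by Algorithm 1 always contains $\mathcal W_k^+(S)$. Suppose the SQ algorithm has expected risk at most $\varepsilon$, and put $\Delta=2k/n+\sqrt{2\log(2Q/\varepsilon)/n}$. There is a hypothesis $h^\star$, depending only on $\mathcal D$ and the seed, with $\mathbb E R(h^\star)\le\varepsilon$. The domain equals $\{h^\star\}$ with probability at least $1-\varepsilon-Q(2\Delta/\tau+1/n)$.

Call $\mathcal C$ *certifiable at radius $k(n)$* if some polynomial-time program and polynomial-time clipping verifier achieve $\mathbb E\,\overline R_{k(n)}(S)\le\varepsilon$ on every realizable distribution.

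**Theorem 3 (Dichotomy).** Fix $q\in[1,\infty]$, $\alpha\in(0,1)$ and $c_0>0$, and use $\ell_q$ clipping. Let $k(n)=\lceil c_0n^\alpha\rceil$.

1. If $\alpha<a(q)$, then $\mathcal C$ is certifiable at radius $k(n)$ if and only if it is PAC learnable.
2. If $\alpha\ge a(q)$, then $\mathcal C$ is certifiable at radius $k(n)$ if and only if it is SQ learnable.

Both "only if" statements hold for verifiers with unlimited running time.

The endpoint $\alpha=a(q)$ can lie below the threshold of Proposition 1 and needs a separate argument. It is also the case that governs the bound (2), which brings us to our main result.

**Theorem 4 (Which Classes Have Generalization Certificates).** Fix $\delta\in(0,1/2]$. Say that $\mathcal C$ *has a generalization certificate* if some polynomial-time program, clipping verifier and $\beta>0$ achieve
$$\mathbb E\min\{1,\ R(\mathcal A_S)+\Gamma(S)\}\le\varepsilon$$
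on every realizable distribution. Under $\ell_q$ clipping with $2\le q\le\infty$, the following are equivalent:

1. $\mathcal C$ has a generalization certificate from a verifier with unlimited running time.
2. $\mathcal C$ has a generalization certificate from interval arithmetic, with $\beta=1/\sqrt n$.
3. $\mathcal C$ is SQ learnable.

Under $\ell_q$ clipping with $1\le q<2$, every PAC learnable class has a generalization certificate from a polynomial-time verifier.

Decision lists (Kearns, 1998) and halfspaces (Dunagan and Vempala, 2008) are SQ learnable. Parities (Kearns, 1998) and lines (Feldman, 2017) are PAC learnable but not SQ learnable. For these last two classes and $q\ge2$, no polynomial-time training program and no clipping verifier can give a certificate. This conclusion uses no computational assumption.

### 4.4 Verifiers That Do Not Use Clipping

A verifier might use the exact set of possible gradients, and might shape its domain to the observed data. Call it *convex stepwise* if its domain contains the output of every sequence with
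$$u_t\in\operatorname{conv}\Big\{\sum_{i\in B_t}g_t(u_{<t},z_i'):\ S'\text{ differs from }S\text{ in at most }k\text{ examples}\Big\}\quad\text{for all }t.$$
For gradient descent, this covers any analysis that carries only a convex set of parameters from one step to the next, with budget $k$ at each step.

**Proposition 3 (Convex Stepwise Verifiers).** Allow arbitrary gradients in $\mathbb R^p$, and let $k\ge C\sqrt{n(p+\log T)}$ for a sufficiently large absolute constant $C$. For every program there is an SQ algorithm, not necessarily efficient, with $pT$ queries of tolerance $1/(2np^2)$ and the following property. For every distribution and every convex stepwise verifier, its expected risk is at most $2\,\mathbb E\,\overline R_k(S)$.

This radius is optimal up to a constant. The $\ell_1$ ball has $\rho_n\ge\frac12\sqrt{np}$ for $p\le n$ (Appendix A.3), so Theorem 2 certifies lines at radius $\Omega(\sqrt{n(p+\log T)})$.

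**Limitations.** Our positive results design the training program, and do not show that a given network has a tight certificate. Below the critical radius we use a purpose-built verifier, and we do not know whether interval propagation suffices there. Our lower bounds do not cover verifiers that keep the substituted examples as variables throughout training, such as the exact encoding of Sosnin et al. (2026). Finally, the endpoint of Theorem 3, and hence Theorem 4, uses the requirement that learning succeed on every realizable distribution.

## 5 Conclusion

With the usual clipping norms, reachability-based generalization bounds certify exactly the SQ learnable classes. Within this range, rounding lets interval arithmetic match any clipping verifier up to polynomial factors. Going beyond it requires a different description of the substituted examples, a smaller radius, or a clipping norm with a larger Rademacher profile. It remains to be seen whether rounding and $\ell_q$ clipping with $q<2$ also tighten certificates for standard architectures at practical sample sizes.

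## References

- Abbe, Kamath, Malach, Sandon, Srebro (2021). On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*.
- Anderson (1969). Confidence limits for the expected value of an arbitrary bounded random variable with a continuous distribution function. Technical report, Stanford.
- Baader, Mirman, Vechev (2020). Universal approximation with certified networks. *ICLR*.
- Bousquet, Elisseeff (2002). Stability and generalization. *JMLR*.
- Dewasurendra (2026). The sharp tail of uniform stability. arXiv:2608.24098.
- Dinur, Nissim (2003). Revealing information while preserving privacy. *PODS*.
- Dunagan, Vempala (2008). A simple polynomial-time rescaling algorithm for solving linear programs. *Math. Programming*.
- Dwork, Yekhanin (2008). New efficient attacks on statistical disclosure control mechanisms. *CRYPTO*.
- Ehrenfeucht, Haussler, Kearns, Valiant (1989). A general lower bound on the number of examples needed for learning. *Inf. Comput.*
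- Elmecker-Plakolm, Wicker (2026). Certification-enhanced generalization bounds. arXiv:2610.06238.
- Feldman (2017). A general characterization of the statistical query complexity. *COLT*.
- Feldman, Guzmán, Vempala (2017). Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*.
- Hardt, Recht, Singer (2016). Train faster, generalize better. *ICML*.
- Impagliazzo, Lei, Pitassi, Sorrell (2022). Reproducibility in learning. *STOC*.
- Justesen (1972). A class of constructive asymptotically good algebraic codes. *IEEE Trans. Inf. Theory*.
- Kearns (1998). Efficient noise-tolerant learning from statistical queries. *JACM*.
- Kim, Barber (2023). Black-box tests for algorithmic stability. arXiv:2111.15546.
- Ledoux, Talagrand (1991). *Probability in Banach Spaces*. Springer.
- Levine, Feizi (2021). Deep partition aggregation. *ICLR*.
- Ngo, Kim (2026). Publicly-verifiable certificates for statistical algorithms. arXiv:2607.15528.
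- Nguyen-Cung, Nguyen (2026). Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870.
- Nissim, Raskhodnikova, Smith (2007). Smooth sensitivity and sampling in private data analysis. *STOC*.
- Salman, Yang, Zhang, Hsieh, Zhang (2019). A convex relaxation barrier to tight robustness verification of neural networks. *NeurIPS*.
- Sosnin, Wicker, Collyer, Tsay (2025). Abstract gradient training. arXiv:2511.09400.
- Sosnin, Knapp, Kennedy, Collyer, Tsay (2026). Exact certification of data-poisoning attacks using mixed-integer programming. arXiv:2602.16944.
- Talagrand (1994). Sharper bounds for Gaussian and empirical processes. *Ann. Probab.*
- Wicker et al. (2025). Certification for differentially private prediction in gradient-based training. *ICML*.

## A Proofs

### A.1 Proof of Proposition 1

**Lemma 1.** Let $g:\mathcal Z\to K$ and let $z_1,\dots,z_m$ be i.i.d. With probability at least $1-e^{-L}$,
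$$\Big\|\sum_{i=1}^m(g(z_i)-\mathbb Eg)\Big\|\le2\rho_m+\sqrt{2mL}.$$

*Proof.* By symmetrization, the expected norm is at most $2\,\mathbb E\|\sum_i\sigma_ig(z_i)\|\le2\rho_m$. Changing one example changes the norm by at most $2$, so McDiarmid's inequality gives the claim. ∎

Since $(u_t)$ is fixed, the functions $g_t(u_{<t},\cdot)$ do not depend on $S$. Apply Lemma 1 to each set $B_t\setminus H_t$ with $L=\log(T/\delta)$. With probability at least $1-\delta$, for all $t$,
$$\Big\|u_t-\sum_{i\in B_t\setminus H_t}g_t(u_{<t},z_i)\Big\|\le\tau b+2\rho_b+\sqrt{2bL}\le k.$$
If $m_t>0$, then $|H_t|=k$, and this is the condition of Definition 2. If $m_t=0$, then $u_t=0\in|H_t|K$. ∎

### A.2 Proof of Theorem 1

Let $N$ be a power of two in $[n^3,2n^3]$, and let $X=\{-n,\dots,n\}^N$. A *design* consists of rows $(V_{t,1},\dots,V_{t,N})\in K^N$ and a decoder $(u_t)\mapsto\hat x\in X$. It has *error $r$ at radius $k$* if, for every $x\in X$,
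$$\max_t\Big\|u_t-\sum_jx_jV_{t,j}\Big\|\le2k\quad\Longrightarrow\quad\|\hat x-x\|_1\le r.$$

**Lemma 2 (Designs).**

(a) Every $K$ has a design with $\mathrm{poly}(n)$ rows that has error $r-1$ at radius $k$ whenever $1\le r\le n$ and $k\le\rho_r/8$. In particular, its error at radius $0$ is $0$.

(b) Under $\ell_q$ clipping, there is a design with $p\le N$, constructible and decodable in time $\mathrm{poly}(n)$, that has error $(4k)^{1/a}$ at every radius $k$.

*Proof.* (a) Fix $r$, and let $v_1,\dots,v_r$ attain $\rho_r$. Let $V=\sigma v_J$, where $J$ is uniform on $[r]$ and $\sigma$ is an independent sign. Subscripted letters $V$ denote independent copies. For an integer vector $w$ with $\|w\|_1\ge r$, we claim that
$$\mathbb E\Big\|\sum_jw_jV_j\Big\|\ \ge\ \mathbb E\Big\|\sum_j\sum_{i=1}^{|w_j|}V_{j,i}\Big\|\ \ge\ \mathbb E\Big\|\sum_{i=1}^rV_i\Big\|\ \ge\ 0.6\,\rho_r. \tag{4}$$

For the first inequality, $\sum_iV_{j,i}$ is an average of $|w_j|$ vectors, each distributed as $w_jV_j$. Apply convexity to one $j$ at a time. The second inequality discards independent centered terms.

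For the third, keep only the first draw of each index, which cannot increase the expected norm. This leaves $\sum_{i\le r}\xi_i\sigma_iv_i$, where the indicators $\xi_i$ are independent of the signs. They have the common mean $1-(1-1/r)^r\ge0.6$, so Jensen's inequality in $\xi$ proves (4).

If also $\|w\|_\infty\le2n$, the norm on the left of (4) is at most $2nN$. It therefore exceeds $\rho_r/2$ with probability at least $1/(20nN)$. There are at most $(4n+1)^N$ such vectors $w$. By a union bound, some list of $\lceil20nN^2\log(4n+1)\rceil+1$ rows contains, for each such $w$, a row with $\|\sum_jw_jV_{t,j}\|>\rho_r/2$. Concatenate these lists over $r\le n$.

The decoder returns a point of $X$ that minimizes the maximum residual. Then $w=\hat x-x$ satisfies $\|\sum_jw_jV_{t,j}\|\le4k\le\rho_r/2$ for all $t$. Hence $\|w\|_1<r$.

(b) Put $s=1/a=\min\{q,2\}$. If $q<2$, take $p=N$ and one row consisting of the standard basis. Then $\tilde x=u_1$ satisfies $\|\tilde x-x\|_s\le2k$.

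If $q\ge2$, take $p=1$ and the rows of an $N\times N$ Hadamard matrix $M$. Since $M/\sqrt N$ is orthogonal, $\tilde x=M^{-1}u$ satisfies $\|\tilde x-x\|_2\le2k$.

In both cases, round $\tilde x$ to the nearest point $\hat x$ of $X$. A coordinate with $|\tilde x_j-x_j|<1/2$ is recovered exactly. For any other coordinate,
$$|\hat x_j-x_j|\le2|\tilde x_j-x_j|\le(2|\tilde x_j-x_j|)^s.$$
Summing over $j$ gives $\|\hat x-x\|_1\le(4k)^s$. ∎

**The program.** Fix a design. Let $E:\mathcal Z\to\{\pm1\}^{\Lambda}$ be a code of length $\Lambda=O(d)$ that is decodable in polynomial time from fewer than $\kappa\Lambda$ errors, where $\kappa>0$ is absolute (Justesen, 1972). Set $E_0\equiv1$. The seed specifies a pairwise independent hash $\pi:\mathcal Z\to[N]$.

For each row $t$ and each $l\in\{0,\dots,\Lambda\}$, the program takes one full-batch step with gradient $E_l(z)V_{t,\pi(z)}\in K$. The resulting sum is $\sum_jx^l_jV_{t,j}$, where
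$$x^l_j=\sum_{i:\,\pi(z_i)=j}E_l(z_i).$$

The output map first decodes a vector $\hat x^l$ for each $l$. For each bucket $j$, it decodes the signs of $(\hat x^l_j)_{l\ge1}$ to an example $\hat z_j$, using a default example if decoding fails. It then forms a multiset with $\max\{0,\hat x^0_j\}$ copies of each $\hat z_j$, trims or pads it to size $n$, and applies $\mathcal B$.

**Lemma 3 (Decoding the Sample).** Suppose $\pi$ is injective on the distinct examples of $S$, and $\|\hat x^l-x^l\|_1\le r$ for all $l$. Then the output lies in $\mathcal R^{\mathcal B}_{C_0r}(S)$, where $C_0=\lceil2+1/\kappa\rceil$.

*Proof.* An occupied bucket $j$ holds $x_j^0$ copies of one example $z$, so $x^l_j=x^0_jE_l(z)$. If $\hat z_j\ne z$, then at least $\kappa\Lambda$ signs are wrong. Each wrong sign forces $|\hat x_j^l-x_j^l|\ge x_j^0$. Summing over $l\ge1$ shows that wrongly decoded buckets hold at most $r/\kappa$ examples in total.

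Errors in the counts lose at most $r$ further examples. The multiset has size at most $n+r$, so trimming loses at most $r$ more. The result therefore shares at least $n-C_0r$ examples with $S$. ∎

Now use the design of Lemma 2(a), and put $c=1/(16C_0)$. The hash is injective on the distinct examples of $S$ with probability at least $1-n^2/N\ge1-1/n$. Assume that it is. The true sums are decoded exactly, so the program outputs $\mathcal B_S$.

On a dataset with $k\le cr$ substitutions, the decoder returns that dataset's vectors exactly. They are within $2k$ of the vectors $x^l$ in $\ell_1$. Since $2C_0k\le r$, Lemma 3 gives the first inclusion.

For the second inclusion, let $1\le k\le c\rho_r$. Then $r\ge16C_0$, so $r'=\lfloor r/C_0\rfloor$ satisfies $r\le2C_0r'$. Subadditivity gives $k\le2cC_0\rho_{r'}=\rho_{r'}/8$. Lemmas 2(a) and 3 now give
$$\mathcal W_k^+(S)\subseteq\mathcal R^{\mathcal B}_{C_0r'}(S)\subseteq\mathcal R^{\mathcal B}_r(S).\qquad∎$$

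### A.3 Proof of Theorem 2

Write $F=|\mathbb F|=2^{d/2}$.

*Part 1.* Let $\mathcal B$ return the line that contains the most distinct positive examples, with a fixed rule for ties. The sample has at least $0.45n$ positive examples except with probability $e^{-n/200}$. They are distinct except with probability $n^2/(2F)\le0.005$.

After at most $n/5$ substitutions, $\lambda$ still contains at least $n/4$ distinct positive examples. Any other line contains at most $1+n/5<n/4$. Hence $\mathcal R^{\mathcal B}_{\lfloor n/5\rfloor}(S)=\{\mathbf 1_\lambda\}$.

Subadditivity gives $\rho_{\lfloor n/5\rfloor}\ge\rho_n/6$. Theorem 1 therefore yields a program with true radius $\Omega(n)$ and certified radius $\Omega(\rho_n(K))$. Its total failure probability is below $0.02$.

It remains to achieve radius $\Omega(\sqrt{n\log T})$. For $1\le s\le n$, take each basis vector of $\ell_1^s$ exactly $\lfloor n/s\rfloor$ times. Khintchine's inequality shows that the profile of $\ell_1^s$ satisfies
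$$\rho_n\ge s\sqrt{\lfloor n/s\rfloor/2}\ge\tfrac12\sqrt{ns}.$$
The map $v\mapsto(\langle v,w\rangle)_{w\in\{\pm1\}^s}$ embeds $\ell_1^s$ isometrically in $\ell_\infty^{2^s}$. The box of dimension $2^s$ thus obeys the same bound.

Take $s=\lfloor\frac12\log_2T\rfloor$, and apply Theorem 1 to this box. Simulate each coordinate of each step by a separate step along $e_1\in K$, reading only the first coordinate of the result. By (1), this does not enlarge $\mathcal W_k^+$. It uses at most $2^sT_0\le T$ steps. The better of the two programs has certified radius $\Omega(k^\star)$.

*Part 2.* Draw $\lambda$ uniformly, and let $\mathcal D_0$ be uniform on $\mathcal Z$. Every point lies on the same number of lines, so $\mathbb E_\lambda\mathcal D_\lambda=\mathcal D_0$.

For $|\phi|\le1$, let $\Delta_y$ be the average of $\phi(\cdot,y)$ over $\lambda$ minus its average over the plane. The heights of a random line at distinct abscissas are uniform and pairwise independent. Hence $\mathbb E_\lambda\Delta_y^2\le1/F$. Moreover,
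$$\mathbb E_{\mathcal D_\lambda}\phi-\mathbb E_{\mathcal D_0}\phi=\frac{\Delta_1}{2}-\frac{\Delta_0}{2(F-1)},$$
so this difference has mean absolute value at most $F^{-1/2}$. By (1), every $g:\mathcal Z\to K$ satisfies
$$\mathbb E_\lambda\big\|\mathbb E_{\mathcal D_\lambda}g-\mathbb E_{\mathcal D_0}g\big\|\le p\,2^{-d/4}. \tag{5}$$

Fix the seed, and define $u_t=m_t\mathbb E_{\mathcal D_0}g_t(u_{<t},z)$ recursively. The output $h_0$ of this sequence depends on neither $S$ nor $\lambda$. Its risk, averaged over $\lambda$, equals its risk under $\mathcal D_0$, which is $1/2$.

By (5) and Markov's inequality, the sequence meets the hypothesis of Proposition 1 for $\mathcal D_\lambda$ with $\tau=1/n$, except with probability $npT2^{-d/4}\le0.1$ over $\lambda$. Since $T\ge10$,
$$3k^\star\ge1+2\rho_n+\sqrt{2n\log(10T)}.$$
Proposition 1 with $\delta=0.1$ now shows that $h_0\in\mathcal V_k(S)$ with probability at least $0.8$ over $\lambda$ and $S$. On this event, $\overline R_k(S)\ge R(h_0)$. Therefore $\mathbb E_{\lambda,S}\overline R_k(S)\ge0.5-0.2$. Averaging over the seed and choosing the worst $\lambda$ completes the proof. ∎

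### A.4 Proof of Proposition 2

Suppose that all checks pass, and consider any sequence in the definition of $\mathcal W_k^+(S)$. If its first $t-1$ rounded answers agree with those of the actual run, then it uses the same query $\phi_t$. Its next sum lies in $[u_t-2k,u_t+2k]$ and so rounds to the same answer. By induction, $\mathcal W_k^+(S)=\{h\}$.

Define a reference run that rounds $\mu_t=\mathbb E_{\mathcal D}\phi_t$ in place of $u_t/n$, and let $h^\star$ be its output. Its answers have error at most $\tau/2$, so $\mathbb ER(h^\star)\le\varepsilon$.

The value $\mu_t$ is independent of $\omega_t$. It lies within $\Delta$ of a cell boundary with probability at most $2\Delta/\tau+1/n$. The reference queries are independent of $S$. By Hoeffding's inequality, all their sample means are within $\Delta-2k/n$ of the values $\mu_t$, except with probability $\varepsilon$.

Outside these failure events, induction shows that the actual run asks the reference queries and that each checked interval lies in the cell of $\mu_t$. All checks then pass, and $h=h^\star$. ∎

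### A.5 Proof of Theorem 3

Constant factors in $\varepsilon$ are immaterial. Since $R(\mathcal A_S)\le\overline R_k(S)$, every certifiable class is PAC learnable. For any $\alpha<1$, Proposition 2 with a sufficiently large polynomial $n$ shows that every SQ learnable class is certifiable. Two implications remain.

*PAC learnable classes are certifiable when $\alpha<a$.* Take a PAC learner that uses $m\ge1/\varepsilon$ examples. For $n\ge2m$, let $J$ be the largest power of two not exceeding $n/(2m)$. We build an order-invariant learner $\mathcal B$ as follows.

Send the $i$th copy of each example $z$ to block $\zeta(z,i)\in[J]$, where $\zeta$ is an $n$-wise independent hash. Sort each block, and permute it by a uniform permutation that the seed specifies for each block size. Run the PAC learner on the first $m$ examples of the block, or use a default hypothesis if there are fewer. Output the average of the $J$ hypotheses.

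The $n$ hashed pairs are distinct, so the examples receive independent uniform blocks. Given its size, each permuted block is therefore an i.i.d. sample. By Chebyshev's inequality, a block has fewer than $m$ examples with probability at most $2/m$. Hence $\mathbb ER(\mathcal B_S)\le3\varepsilon$.

One substitution removes one hashed pair and adds one, so it affects at most two blocks. Thus $r$ substitutions change each loss by at most $2r/J\le8mr/n$.

Implement $\mathcal B$ as in Appendix A.2, using the design of Lemma 2(b). The verifier checks whether $\pi$ is injective on the distinct examples of $S$. If it is not, the verifier returns $[0,1]$. If it is, the verifier returns
$$\ell(\mathcal B_S,z)\pm\frac{8C_0m\,(4k)^{1/a}}{n}, \tag{6}$$
truncated to $[0,1]$. By Lemmas 2(b) and 3, these bounds hold throughout $\mathcal W_k^+(S)$. At $k=\lceil c_0n^\alpha\rceil$, the expected certified risk is at most
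$$3\varepsilon+1/n+O(mn^{\alpha/a-1}).$$
This is $O(\varepsilon)$ for a polynomial $n$.

*Certifiable classes are SQ learnable when $\alpha\ge a$.* Let $\mathcal D$ be realizable, fix a point $x_0$, and suppose for now that its label is known. Let $z_0$ be the labeled point. For a value $\eta$ chosen below, put
$$\mathcal D'=\eta\mathcal D+(1-\eta)\delta_{z_0}.$$
This distribution is realizable. Take the program and verifier for accuracy $\eta\varepsilon$, and fix the seed.

The SQ learner uses $p$ queries of tolerance $1/(2np)$ at each step. By (1), it obtains $\tilde\mu_t$ with
$$\|\tilde\mu_t-\mathbb E_{\mathcal D'}g_t(u_{<t},z)\|\le1/(2n).$$
It sets $u_t=m_t\tilde\mu_t$ and finally outputs $h=h(u_1,\dots,u_T)$. Fix any valid sequence of answers. We show that the resulting sequence is a $k$-relaxed run for $S\sim(\mathcal D')^n$ with probability at least $1/2$.

Abbreviate $g_t=g_t(u_{<t},\cdot)$ and $I_t=B_t\setminus H_t$. Generate $S$ by marking each index with probability $\eta$, drawing marked examples from $\mathcal D$, and setting the others to $z_0$. If $I_t$ has $G_t$ marked indices, then
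$$\sum_{i\in I_t}\big(g_t(z_i)-\mathbb E_{\mathcal D'}g_t\big)=\sum_{\substack{i\in I_t\\ \text{marked}}}\big(g_t(z_i)-\mathbb E_{\mathcal D}g_t\big)+(G_t-\eta m_t)\big(\mathbb E_{\mathcal D}g_t-g_t(z_0)\big). \tag{7}$$
Let $L=\log(8T)$. We distinguish two cases.

If $\eta n\le1/2$, then with probability at least $1/2$ no index is marked. In that case (7) has norm at most $2\eta n\le2(\eta n)^a$ for all $t$.

If $\eta n>1/2$, Bernstein's inequality gives
$$|G_t-\eta m_t|\le\sqrt{2\eta nL}+L\le3L\sqrt{\eta n}$$
except with probability $2e^{-L}$. This implies $G_t\le5L\eta n$. Conditionally on the marks, Lemma 1 bounds the first sum on the right of (7) by $2\rho_{G_t}+\sqrt{2G_tL}$, except with probability $e^{-L}$. The total failure probability over all steps is at most $3/8$.

In both cases, (3) and $1/2\le a\le1$ show that, with probability at least $1/2$, the norm of (7) is at most
$$C'_q\,L\sqrt{\log2p}\;(\eta n)^a\qquad\text{for all }t. \tag{8}$$

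Choose $\eta=c_1\varepsilon/d$ with $c_1\le1$. Since $d/(\eta\varepsilon)\le\eta^{-2}$, both $p$ and $T$ are bounded by a fixed polynomial in $1/\eta$. As $\eta^a\log^{3/2}(1/\eta)\to0$, a sufficiently small constant $c_1$ makes (8) at most $c_0n^a/2\le k/2$. The query error contributes at most $1/2\le k/2$. Also, $u_t=0$ whenever $m_t=0$. The sequence is therefore a $k$-relaxed run with probability at least $1/2$.

It follows that
$$\eta R_{\mathcal D}(h)\le R_{\mathcal D'}(h)\le2\,\mathbb E_S\overline R_k(S)$$
for every seed and every valid sequence of answers. Averaging over the seed gives expected risk at most $2\varepsilon$.

Finally, the learner does not know the label of $x_0$. It runs the procedure for both labels and selects between the two hypotheses with two more queries of tolerance $\varepsilon$. This adds at most $2\varepsilon$ to the risk. The learner never runs the verifier, so it takes polynomial time. ∎

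### A.6 Proof of Theorem 4

Statement 2 immediately implies statement 1.

*1 implies 3.* Let $k=\lceil\sqrt n/2\rceil$. Since $\delta\le1/2$, we have $k-1\le\sqrt{(n/2)\log(1/\delta)}$. The exponential factor in (2) at index $k-1$ is therefore at least one, for every $\beta>0$. Hence $\Gamma(S)\ge U_{k-1}(S)$.

Because $\underline\ell_k(z)\le\ell(\mathcal A_S,z)$,
$$\overline R_k(S)\le\min\{1,R(\mathcal A_S)+U_{k-1}(S)\}\le\min\{1,R(\mathcal A_S)+\Gamma(S)\}.$$
Now apply Theorem 3 with $\alpha=a(q)=1/2$ and $c_0=1/2$.

*3 implies 2.* Use Algorithm 1 with $k=\lceil n^{3/4}\rceil$. For a sufficiently large polynomial $n$, Proposition 2 gives the domain $\{h^\star\}$ with probability at least $1-2\varepsilon$. The checks then pass at all smaller radii too, so $U_j=0$ for $j<k$. With $\beta=1/\sqrt n$,
$$\Gamma(S)\le\exp\Big(-n^{1/4}+\sqrt{\tfrac12\log\tfrac1\delta}+\tfrac18\Big)\le\varepsilon.$$
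The expectation in the theorem is thus at most $4\varepsilon$.

*The case $q<2$.* Use the program and verifier that gave (6), where now $1/a=q$. The program does not depend on $k$. With probability at least $1-1/n$, we have $U_k=O(m(k+1)^q/n)$ for all $k$ simultaneously. With $\beta=1/\sqrt n$,
$$\Gamma(S)=O\Big(\frac mn\max_{k\ge0}\,(k+1)^qe^{-k/\sqrt n}\Big)=O\big(m\,n^{q/2-1}\big).$$
Since $q<2$, this is at most $\varepsilon$ for a polynomial $n$. On the same event the program outputs $\mathcal B_S$, whose expected risk is at most $3\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎
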